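\documentclass[leqno]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}{Example}[section]

\newcommand\Z{\mathbb{Z}}
\newcommand\val{\textup{Val}}
\newcommand\Sess{S_\textup{ess}}
\newcommand\sij{\sigma_{ij}}
\newcommand\one{\mathbf{1}}

\begin{document}

\title{Cuts, irreducibility, and the offset vectors of
differential-algebraic equation systems: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $\Sigma$-method attaches integer offset vectors to a structurally well-posed
differential-algebraic equation (DAE) system. Pryce, Nedialkov and Tan proved that there is
exactly one normalised offset vector if and only if the DAE has one fine block, and that there
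are finitely many if and only if it has one coarse block.

This paper obtains both statements from one estimate. For a system of size $n$, the number $N$
of normalised offset vectors satisfies $\beta+1\le N\le(1+(n-1)\beta)^n$, where $\beta$ is a
max--min of slacks that is zero just when there is one fine block, and finite just when there
is one coarse block. The estimate is proved by splitting a vector between two consecutive
values. The same authors' description of coarse blocks by the fine-block graph, and of fine
blocks by the essential sparsity pattern, also receive short proofs.
\end{abstract}

\noindent{\small\textbf{Key words.} differential-algebraic equations, structural analysis,
linear assignment problem, block-triangular form, irreducibility, bottleneck

\smallskip\noindent\textbf{AMS subject classifications.} 34A09, 65L80, 65F50, 90C27}

\section{Introduction}

In \cite{PNT}, Pryce, Nedialkov and Tan study how the block structure of a
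differential-algebraic equation system (DAE) governs the offset vectors of Pryce's
$\Sigma$-method \cite{Pryce}. These vectors say how often to differentiate each equation. They
are the integer optimal dual solutions of a linear assignment problem (LAP), and they exist
when the DAE is structurally well-posed, as we assume throughout.

Two block-triangular forms (BTFs) are involved. The \emph{coarse} one comes from the DAE's
signature matrix, and the \emph{fine} one from its System Jacobian. The theory in \cite{PNT}
culminates in Theorem~5.10: the normalised offset vector is unique iff there is one fine block,
and there are finitely many such vectors iff there is one coarse block. The route to it goes
through Hall-type characterisations of irreducibility, the essential sparsity pattern,
canonical local offsets, lead times, and the critical subgraphs of a weighted \emph{fine-block
graph} (FBG). The two halves are then proved by separate arguments.

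Here we prove the theorem without these tools. The point is that its halves are the two extreme
cases of one fact: in the difference of two offset vectors, the gap between consecutive values
can be as large as a certain number $\beta$, and no larger. One fine block means $\beta=0$, and
one coarse block means $\beta<\infty$. The resulting count, Theorem~\ref{th:count}, has a proof
of a few lines. We have not seen this count stated elsewhere, though its ingredients are
familiar.

\medskip
Each half has relatives outside DAE theory. For real systems of difference inequalities, Joswig
and Loho find the dimension of the solution set from shortest paths and zero-weight cycles, and
decide its boundedness modulo constants from its recession cone
\cite[Lemmas 3 and 5, Corollary 16]{JL}. N\'u\~nez and Rafels \cite{NR} find the dimension of
the core of an assignment game from its optimal matchings. Acciaio and Neumann \cite{AN} show
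that a finite transport problem has a unique dual solution, up to a shift, iff the supports of
its optimal plans together form a connected graph; see also Ford \cite{Ford}. Gaubert and
Gunawardena \cite[Theorem 5]{GG} characterise boundedness of the super-eigenspaces of a
monotone homogeneous map by two-part partitions of the index set, which is close to the
viewpoint taken here.

\medskip
Section~\ref{sc:defs} sets out the definitions. Section~\ref{sc:btf} restates BTF in terms of
closed sets of indices. Section~\ref{sc:offsets} proves the count and the main theorem, and
then recovers the result of \cite{PNT} on the essential sparsity pattern.
Section~\ref{sc:concl} compares the proof with the earlier ones. No proof below relies on a
cited result.

\medskip
Several ideas are borrowed. The reduction to difference inequalities is classical, and appears
in a footnote of \cite{PNT}. Making new offsets by raising a set of components, which gives our
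lower bound, is also how \cite{PNT} produces them. Passing to level sets is a standard device,
and $\beta$ is a bottleneck value in the sense of Edmonds and Fulkerson \cite{EF}. Offsets
themselves go back to Jacobi; see Ollivier \cite{Ollivier}.

\section{Definitions from structural analysis and graph theory}\label{sc:defs}

We follow the terminology of \cite{PNT}, write $V=\{1,\ldots,n\}$, and use \textsl{slanted}
type for a term being defined.

\subsection{Signature matrix, offsets, slacks}

Consider equations $f_i=0$ in unknown functions $x_j(t)$, where $i,j\in V$. The
\textsl{signature matrix} $\Sigma=(\sij)$ records the highest order of derivative of $x_j$ in
$f_i$, with $\sij=-\infty$ when $x_j$ is absent. A \textsl{transversal} $T$ consists of $n$
positions, no two in the same row or column; its \textsl{value} is
$\val(T)=\sum_{(i,j)\in T}\sij$. One of greatest value is a \textsl{highest-value transversal}
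(HVT). The DAE is \textsl{structurally well-posed} if that value is finite.

An \textsl{offset vector} is a pair $(c,d)\in\Z^n\times\Z^n$ whose \textsl{slacks}
\begin{equation}\label{eq:slack}
  r_{ij}=d_j-c_i-\sij
\end{equation}
all lie in $\{0,1,2,\ldots,\infty\}$ and vanish on some HVT. It is \textsl{valid} if
$\min_i c_i\ge0$, and \textsl{normalised} if $\min_i c_i=0$. A \textsl{shift} adds the same
integer to every $c_i$ and $d_j$. So the number $N$ of normalised offset vectors is the number
of offset vectors up to shifts.

Renumbering the variables affects none of the notions in this paper, so \emph{we assume from
now on that the main diagonal is a HVT, of finite value}. The next lemma is LAP duality
\cite{Egervary}, which \cite{PNT} takes as background. For completeness we include the usual
proof by potentials, cf.\ \cite[\S8.2]{Schrijver}.

\begin{lemma}\label{lm:dual}
Offset vectors exist, and the slacks of each one vanish on every HVT.
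\end{lemma}
\begin{proof}
For each finite $\sij$ with $i\ne j$, draw an edge $i\to j$ of weight $\sij-\sigma_{jj}$. A
simple cycle of positive weight, completed by diagonal positions, would be a transversal of
higher value than the diagonal. So there is none, and the paths ending at $j$, including the
path of length zero, have a greatest weight $c_j$. Then $c_j\ge c_i+\sij-\sigma_{jj}$, and
setting $d_j=c_j+\sigma_{jj}$ gives an offset vector.

For any offset vector, the slacks on $T$ sum to $\sum d_j-\sum c_i-\val(T)$. This is zero for
one HVT, hence for all, and the summands are nonnegative.
\end{proof}

\subsection{Sparsity patterns, blocks, the fine-block graph}

Fix an arbitrary offset vector $(c,d)$; henceforth $r_{ij}$ denotes its slacks. A
\textsl{pattern} is a subset of $V\times V$. The patterns of $\Sigma$ and of the System
Jacobian are, respectively,
\begin{equation}\label{eq:patterns}
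  S=\{(i,j)\mid r_{ij}<\infty\},\qquad S_0=\{(i,j)\mid r_{ij}=0\}.
\end{equation}
The \textsl{essential} pattern $\Sess$ is the union of the HVTs. All three contain the
diagonal.

A \textsl{BTF} of a pattern $A$ is given by ordered partitions $R_1,\ldots,R_p$ of the rows and
$C_1,\ldots,C_p$ of the columns, with $|R_l|=|C_l|>0$, such that $A$ misses $R_k\times C_l$ for
$k>l$. The pairs $(R_l,C_l)$ are its \textsl{blocks}. $A$ is \textsl{reducible} if it has a BTF
with $p>1$, and \textsl{irreducible} otherwise. An \textsl{irreducible BTF} is one in which
each $A\cap(R_l\times C_l)$ is an irreducible pattern; any BTF with the largest possible $p$ is
of this kind.

The \textsl{coarse} and \textsl{fine blocks} are the blocks of an irreducible BTF of $S$ and of
$S_0$, respectively. Thus there is more than one coarse [fine] block iff $S$ [$S_0$] is
reducible, and the DAE is then called \textsl{coarse-block} [\textsl{fine-block}]
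\textsl{reducible}. We do not assume that the fine blocks are independent of $(c,d)$; this will
follow in \S\ref{ss:ess}.

The \textsl{FBG} is the digraph with a vertex for each fine block, and an edge $k\to l$, for
$k\ne l$, when $S$ meets $R_k\times C_l$. (The edge weights it has in \cite{PNT} play no part
here.) Its \textsl{strong components} are the classes of mutually reachable vertices.

\section{Block-triangular form and closed sets}\label{sc:btf}

This section records the standard description of BTF that underlies the Dulmage--Mendelsohn
decomposition \cite{DM}. A set $I\subseteq V$ is \textsl{$A$-closed} if $i\in I$ and
$(i,j)\in A$ imply $j\in I$. A \textsl{cut} is a nonempty proper subset of $V$. A set
\textsl{separates} two indices if it contains just one of them.

\begin{lemma}\label{lm:closed}
Let the pattern $A$ contain the diagonal.
\begin{enumerate}[\upshape(i)]
\item Every BTF of $A$ has $R_l=C_l$ for all $l$, so blocks may be regarded as subsets of $V$.
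  Moreover $A$ is reducible iff some cut is $A$-closed.
\item Two indices lie in the same block of an irreducible BTF iff no $A$-closed set separates
  them.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) As $A$ contains the diagonal, each tail $R_l\cup\dots\cup R_p$ is contained in
$C_l\cup\dots\cup C_p$, and so equals it, having the same size. Hence $R_l=C_l$, and the tails
are closed. Conversely a closed cut $I$ gives the BTF with blocks $V\setminus I$ and $I$.

(ii) Indices in different blocks are separated by a tail. If a closed set $I$ separated two
indices of a block $B$, then $I\cap B$ would be a closed cut for the irreducible pattern
$A\cap(B\times B)$, contrary to (i).
\end{proof}

The following is Theorem~5.9 of \cite{PNT}. We need it only to express the main theorem in
terms of the FBG.

\begin{corollary}\label{co:fbg}
The coarse blocks are obtained by merging the fine blocks in each strong component of the FBG.
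\end{corollary}
\begin{proof}
An $S$-closed set is $S_0$-closed, so is a union of fine blocks by Lemma~\ref{lm:closed}(ii).
Hence the $S$-closed sets correspond exactly to the vertex sets of the FBG that no edge leaves.
The smallest such set containing a given vertex consists of the vertices reachable from it. So
no such set separates two vertices iff they are in the same strong component. Now apply
Lemma~\ref{lm:closed}(ii) to $S$.
\end{proof}

\section{The set of normalised offsets}\label{sc:offsets}

In \S\ref{ss:width} we define $\beta$, and in \S\ref{ss:count} we use it to prove the main
theorem. The supplement in \S\ref{ss:ess} is not needed for that proof.

\subsection{The slack inequalities and the widest cut}\label{ss:width}

By Lemma~\ref{lm:dual}, every offset vector has zero slack on the diagonal, so has the form
$(c+u,d+u)$ with $u\in\Z^n$. The slacks of such a pair are $r_{ij}+u_j-u_i$. It is therefore an
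offset vector iff
\begin{equation}\label{eq:u}
  u_i-u_j\le r_{ij}\qquad\text{for all }i,j\in V.
\end{equation}
Counting up to shifts, \emph{$N$ is the number of integer solutions of \eqref{eq:u} with
$\min_i u_i=0$}.

The \textsl{width} of a cut is the smallest slack leading out of it. Let $\beta$ be the largest
width:
\[
  \beta=\max_{\text{cuts }I}\ \min_{i\in I,\ j\notin I} r_{ij},
\]
with $\beta=0$ if $n=1$. By \eqref{eq:patterns}, a cut is $S_0$-closed iff its width is
positive, and $S$-closed iff its width is infinite. So Lemma~\ref{lm:closed}(i) says
\begin{equation}\label{eq:beta}
  S_0\text{ is reducible}\iff\beta>0,\qquad S\text{ is reducible}\iff\beta=\infty.
\end{equation}

\subsection{Relation between block structure and number of offsets}\label{ss:count}

Write $\one_I$ for the vector equal to $1$ on $I$ and $0$ elsewhere.

\begin{theorem}\label{th:count}
For a structurally well-posed DAE of size $n$, with $\beta$ computed from any offset vector,
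\[
  \beta+1\ \le\ N\ \le\ \bigl(1+(n-1)\beta\bigr)^n .
\]
\end{theorem}
\begin{proof}
If $n=1$ then $N=1$, so let $n>1$.

Take a cut $I$ of width $\beta$. For each integer $t$ with $0\le t\le\beta$, the vector
$u=t\one_I$ has minimum $0$. It solves \eqref{eq:u}, since $u_i-u_j$ equals $t$ when $i\in I$,
$j\notin I$, and is at most $0$ otherwise. This gives the lower bound.

Now take any solution $u$ with minimum $0$, and let $a<b$ be consecutive values among its
entries. The cut $I=\{i\mid u_i\ge b\}$ has
\[
  r_{ij}\ \ge\ u_i-u_j\ \ge\ b-a\qquad\text{for }i\in I,\ j\notin I,
\]
so $b-a\le\beta$. There are at most $n-1$ such gaps, so each $u_i$ lies between $0$ and
$(n-1)\beta$. This gives the upper bound.
\end{proof}

The main theorem, Theorem~5.10 of \cite{PNT}, can now be read off.

\begin{theorem}[Pryce, Nedialkov and Tan]\label{th:main}
Let a structurally well-posed DAE have $N$ normalised offset vectors. Then
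\begin{enumerate}[\upshape(i)]
\item $N>1$ iff the DAE is fine-block reducible, iff the FBG has at least two vertices;
\item $N=\infty$ iff the DAE is coarse-block reducible, iff the FBG has at least two strong
  components.
\end{enumerate}
\end{theorem}
\begin{proof}
By Theorem~\ref{th:count}, $N>1$ iff $\beta>0$, and $N=\infty$ iff $\beta=\infty$. Apply
\eqref{eq:beta}. The statements about the FBG come from its definition and
Corollary~\ref{co:fbg}.
\end{proof}

Since $N$ does not depend on $(c,d)$, this shows in passing that fine-block reducibility does
not either.

\begin{example}
We adapt a subsystem of \cite[Example 5.1]{PNT}. For an integer $m\ge2$ and constants $G,L$,
consider
\[
  0=y^{(m)}+y\lambda-G,\qquad 0=x''+x\lambda,\qquad 0=x^2+y^2-L^2 .
\]
Order the variables as $y,\lambda,x$, and take $c=(0,0,2)$, $d=(m,0,2)$. Then
\[
  \Sigma=\begin{bmatrix} m&0&-\infty\\ -\infty&0&2\\ 0&-\infty&0\end{bmatrix},\qquad
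  (r_{ij})=\begin{bmatrix} 0&0&\infty\\ \infty&0&0\\ m-2&\infty&0\end{bmatrix}.
\]
The cuts $\{3\}$ and $\{2,3\}$ have width $m-2$ and the others have width $0$, so $\beta=m-2$.
The inequalities \eqref{eq:u} read $u_1\le u_2\le u_3\le u_1+\beta$, giving
$N=(\beta+1)(\beta+2)/2$. For $m=2$, the simple pendulum, there is one fine block and $N=1$.
For $m>2$ there are three fine blocks within one coarse block. Deleting $y^2$ from the last
equation makes $r_{31}$, and with it $\beta$ and $N$, infinite.
\end{example}

\subsection{Fine blocks and the essential sparsity pattern}\label{ss:ess}

Level sets also give the other principal result of \cite{PNT}, its Theorem~4.5 with
Corollary~4.6. The perturbation at the end of the proof is an integer form of the strict
complementarity of linear programming.

\begin{theorem}\label{th:ess}
Let the fine blocks of a structurally well-posed DAE be formed from any offset vector $(c,d)$.
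\begin{enumerate}[\upshape(i)]
\item Indices $i,j$ share a fine block iff $c'_i-c'_j$ is the same for all offset vectors
  $(c',d')$. Hence the fine blocks do not depend on $(c,d)$.
\item $\Sess$ is the union of the sets $S_0\cap(B\times B)$ over the fine blocks $B$. Hence the
  fine blocks give an irreducible BTF of $\Sess$, which is block-diagonal.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) The condition says that $u_i=u_j$ for every integer solution of \eqref{eq:u}. If $I$ is
$S_0$-closed then $\one_I$ is a solution. Conversely, each level set $\{k\mid u_k\ge b\}$ of a
solution is $S_0$-closed, since $r_{kl}=0$ forces $u_k\le u_l$. So some solution has
$u_i\ne u_j$ iff some $S_0$-closed set separates $i$ and $j$. Apply Lemma~\ref{lm:closed}(ii).

(ii) By (i), a position $(i,j)$ lies in the stated union iff its slack $r_{ij}+u_j-u_i$ is zero
for every offset vector. By Lemma~\ref{lm:dual} this holds if $(i,j)$ is on a HVT. If it is on
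no HVT, increase $\sij$ by $1$. Finite values being integers, the diagonal is still a HVT. By
Lemma~\ref{lm:dual} the new matrix has an offset vector, with zero slack on the diagonal. This
is an offset vector of $\Sigma$ with positive slack at $(i,j)$.
\end{proof}

\section{Conclusion}\label{sc:concl}

Given that offsets exist, the relation between $N$ and the two kinds of reducibility rests on
Lemma~\ref{lm:closed}(i), the substitution \eqref{eq:u}, and the two paragraphs that prove
Theorem~\ref{th:count}. None of these uses a path or a cycle, a Hall-type theorem, uniqueness
of the irreducible BTF, or canonical offsets. The theorem on the essential sparsity pattern,
which in \cite{PNT} is a step towards the main theorem, is here independent of it.

One could instead apply the polyhedral results of \cite{JL} to \eqref{eq:u}. That takes a
shortest-path argument for uniqueness, a recession-cone argument for boundedness, the
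equivalence of irreducibility with strong connectedness, and a passage from real to integer
solutions. These steps disappear because reducibility is by definition a statement about cuts,
and the solutions of \eqref{eq:u} can be compared with cuts directly: a cut gives a solution
with two values, and a gap between the values of a solution gives a cut.

\end{document}
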